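\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{On the Regret of Daisee:\\ A Short Proof Without Concentration Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Daisee, the adaptive importance sampler of Lu et al., who bounded its cumulative pseudo-regret over $T$ iterations by $\OO(\sqrt{T}(\log T)^{3/4})$. We give a short proof of their theorem from Jensen's inequality, a fourth moment and the harmonic sum. It uses no concentration inequality, no split into good and bad events, and no lower bound on how often an arm is sampled. For the same algorithm under the same assumptions, it gives the stronger bound $\OO((\log T)^2)$, with an explicit constant.
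\end{abstract}

\section{Introduction}

Importance sampling approximates a target density $\pi(x)=f(x)/Z$, with $Z$ unknown, by drawing points from a proposal $q$ and giving them weights $f(x)/q(x)$. Adaptive importance sampling (AIS) revises the proposal as the weights come in. This creates feedback: a region whose mass is underestimated receives few samples, which delays the correction.

\citet{lu} treated this as a bandit problem. Their algorithm, Daisee, samples each cell of a fixed partition in proportion to an optimistic estimate of its mass. Their main theorem bounds its cumulative Kullback--Leibler (KL) pseudo-regret by $\OO(\sqrt{T}(\log T)^{3/4})$. The proof controls all the estimates by a finite-time law of the iterated logarithm, and then all the sample counts by the Azuma--Hoeffding inequality. Further arguments bound the conditional regret when either control fails.

In this paper we show that none of these steps is needed. The regret of an iteration is at most the expected cost of the arm about to be pulled, where the cost of an arm depends only on that arm's own samples. This inequality holds on \emph{every} sample path, however poor the estimates are. Adding up the costs arm by arm then removes the feedback, and leaves moments of i.i.d.\ sums of fixed length.

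\section{Related Work}

The algorithm, the notion of regret and the theorem that we reprove are due to \citet{lu}. There is also a journal account \citep{lu23}; our comparisons are with the arXiv text.

Summing the uncertainty of the arms actually played is a standard technique in bandit theory \citep{russo}, and sampling in proportion to unknown merits has been studied under $\ell_1$ loss by \citet{wang}. Closer to our argument is the work on KL-regularised bandits. \citet{zhao} bound the reverse KL divergence by a squared estimation error under the sampling distribution, on the event that the estimates are optimistic. \citet{ji} combine such a bound with the harmonic sum to get regret of order $(\log T)^2$ for finitely many arms. We borrow this outline of squared errors followed by a harmonic sum.

The closest results are those of Pedramfar and Ravanbakhsh \citep{mas,tilted}, who obtain polylogarithmic regret in both directions of KL when the target is a softmax of mean rewards. For the direction used here, \citep{mas} assumes bounded noise, while \citep{tilted} has bounded reward functions and estimates. Daisee's log-estimates have no such bound, so these theorems do not cover it as stated.

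The analyses in \citep{zhao,ji,mas,tilted} all work on a confidence event. Carrying them over to Daisee would take a concentration bound uniform over sample counts, together with a separate estimate of the unbounded loss when that bound fails. Our contribution is the pair of elementary pathwise inequalities \eqref{eq:kl} and \eqref{eq:arm}, which make both unnecessary.

\section{Daisee}

The sample space is divided into cells $\mathcal{X}_1,\dots,\mathcal{X}_K$, called arms. We take $K\ge2$, since with one arm there is no regret. Arm $a$ carries a fixed density $g_a$ on $\mathcal{X}_a$, positive wherever $f$ is. To \emph{pull} the arm is to draw a fresh $x\sim g_a$ and observe the weight $Y_a=f(x)/g_a(x)$. Thus
\[
Y_a\ge0,\qquad \EE[Y_a]=Z_a:=\int_{\mathcal{X}_a}f(x)\,dx,
\]
and the target probability of the cell is $\pi_a:=Z_a/Z$.

After $t$ iterations, let $N_{at}$ be the number of pulls of arm $a$ and $\hat Z_{at}$ the average of its observed weights. Given optimism boosts $\sigma_{at}\ge0$, Daisee runs as follows.
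\begin{enumerate}
\item In iterations $1,\dots,K$, pull each arm once.
\item For $t=K,\dots,T-1$, compute
\[
U_{at}:=\hat Z_{at}+\sigma_{at},\qquad q_{a,t+1}:=\frac{U_{at}}{\sum_b U_{bt}},
\]
and pull an arm $A_{t+1}$ drawn from the distribution $(q_{a,t+1})_{a=1}^K$.
\end{enumerate}

\section{Regret Formalisation and Analysis}

The proposal at iteration $t>K$ is the mixture $\sum_a q_{at}g_a$. Its regret \citep{lu} is its KL loss in excess of that of the best such mixture, namely
\[
R_t:=\sum_a\pi_a\log\frac{\pi_a}{q_{at}}.
\]
The cumulative pseudo-regret is $\sum_{t=K+1}^T\EE[R_t]$.

As in \citep{lu}, the weights are assumed \textbf{sub-Gaussian}: for known $\tau_a\ge0$,
\[
\EE\big[e^{\theta(Y_a-Z_a)}\big]\le e^{\tau_a^2\theta^2/2}\qquad\text{for all }\theta\in\mathbb{R}.
\]
We also take every $Z_a>0$. This is implicit in \citep{lu}, whose bound divides by $\sqrt{Z_a}$, and their theorem is false without it (Appendix~\ref{app:examples}). If $\tau_a=0$ then $Y_a=Z_a$ almost surely, so with the boost below $U_{at}>0$ in all cases.

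\begin{theorem}\label{thm:main}
Under these assumptions, let $\sigma_{at}=c\tau_a\sqrt{(\log t)/N_{at}}$ with $c=\sqrt{4.14\log_2(2e)}$. Then for every $T>K$,
\[
\sum_{t=K+1}^T\EE[R_t]\;\le\;256\,c^2\,(\log T)(1+\log T)\sum_{a=1}^K\frac{\tau_a^2}{Z_a^2}.
\]
In particular, the cumulative pseudo-regret is $\OO(\sqrt{T}(\log T)^{3/4})$.
\end{theorem}

\begin{proof}
As usual \citep[Section~4.6]{ls}, draw independent copies $Y_{a,1},Y_{a,2},\dots$ of each $Y_a$ in advance, and let the $n$th pull of arm $a$ reveal $Y_{a,n}$. This does not change the law of the algorithm. Put
\[
\xi_{an}:=\frac{1}{\tau_a\sqrt n}\sum_{i=1}^n(Y_{a,i}-Z_a)\qquad(\xi_{an}:=0\text{ if }\tau_a=0).
\]
By independence and sub-Gaussianity, $\EE[e^{\pm\xi_{an}}]\le\sqrt e$. As $y^4\le24(\cosh y-1)$, we get $\EE[\xi_{an}^4]\le24(\sqrt e-1)<2^4$, and Minkowski's inequality gives
\begin{equation}\label{eq:moment}
\EE\big[(2+|\xi_{an}|)^4\big]\le256.
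\end{equation}

\emph{Step 1: bound the regret by an average over the next arm.}
Fix $K\le t<T$. Write $q_a=q_{a,t+1}$, $r_a=U_{at}/Z_a$ and $\avg{h}=\sum_a q_ah_a$. The ratio $\pi_a/q_a$ is proportional to $r_a^{-1}$ and has $q$-average one, so it equals $r_a^{-1}/\avg{r^{-1}}$. Hence
\begin{equation}\label{eq:kl}
\begin{aligned}
R_{t+1}\le\log\sum_a\frac{\pi_a^2}{q_a}
=\log\frac{\avg{r^{-2}}}{\avg{r^{-1}}^2}
&\le\log\avg{r^{-2}}+\log\avg{r^{2}}\\
&\le\avg{r^{-2}+r^2-2}=\sum_a q_a\big(r_a-r_a^{-1}\big)^2.
\end{aligned}
\end{equation}
The three inequalities are Jensen's for $\log$, Jensen's for $y\mapsto y^{-2}$, and $\log y\le y-1$.

\emph{Step 2: bound each arm's term using its own samples.}
Let $n=N_{at}$ and $\eta=|\xi_{an}|$. Since $c^2\log t\ge c^2\log2>1$, we have $|\hat Z_{at}-Z_a|=\eta\tau_a/\sqrt n\le\eta\sigma_{at}$. Therefore
\begin{equation}\label{eq:two}
|U_{at}-Z_a|\le(1+\eta)\sigma_{at},\qquad
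Z_a\le\hat Z_{at}+\eta\sigma_{at}\le(1+\eta)U_{at},
\end{equation}
where the last inequality uses $\hat Z_{at}\ge0$. It follows that
\begin{equation}\label{eq:arm}
\big(r_a-r_a^{-1}\big)^2
=\frac{(U_{at}-Z_a)^2}{Z_a^2}\Big(1+\frac{Z_a}{U_{at}}\Big)^2
\le\frac{c^2\tau_a^2\log T}{Z_a^2}\cdot\frac{(2+|\xi_{an}|)^4}{n}=:H(a,n).
\end{equation}

\emph{Step 3: sum over pulls.}
The first $t$ iterations determine every $H(a,N_{at})$, and given those iterations, $A_{t+1}$ has law $(q_{a,t+1})_a$. So \eqref{eq:kl} and \eqref{eq:arm} give
\[
\EE[R_{t+1}]\le\EE\big[H(A_{t+1},N_{A_{t+1},t})\big].
\]
Each pull increases the count of the arm pulled, so the pairs $(A_{t+1},N_{A_{t+1},t})$ for $K\le t<T$ are distinct. As $H\ge0$,
\[
\sum_{t=K}^{T-1}\EE[R_{t+1}]
\le\EE\Big[\sum_{a=1}^K\sum_{n=1}^TH(a,n)\Big]
\le256\,c^2\log T\sum_{a=1}^K\frac{\tau_a^2}{Z_a^2}\sum_{n=1}^T\frac1n,
\]
by \eqref{eq:moment}, applied at each fixed $n$. The last sum is at most $1+\log T$.
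\end{proof}

The target enters the bound only through $\sum_a\tau_a^2/Z_a^2$. If $\tau_a\le\kappa Z_a$ for all $a$, the regret is $\OO(\kappa^2K(\log T)^2)$, however uneven the masses are. If we only have $\tau_a\le\kappa Z_{\max}$, the bound grows by a factor of at most $(Z_{\max}/Z_{\min})^2$. The ratios $\tau_a^2/Z_a^2$ also occur in the lower-order terms of \citep{lu}, through the Azuma--Hoeffding step.

The proof never needs $U_{at}$ to be an upper confidence bound. It uses only that the multiplier $c\sqrt{\log t}$ lies between $1$ and $c\sqrt{\log T}$. With the smaller boost $\sigma_{at}=\tau_a/\sqrt{N_{at}}$, the same lines therefore give the bound $256(1+\log T)\sum_a\tau_a^2/Z_a^2$.

The appendices contain complements, none of which is used above. Appendix~\ref{app:examples} shows that the order $(\log T)^2$ in Theorem~\ref{thm:main} cannot be improved in general. Appendix~\ref{app:single} recovers and strengthens the per-iteration estimate obtained within the proof in \citep{lu}. Appendix~\ref{app:variance} weakens sub-Gaussianity to finite variance.

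\section{Conclusions}

The regret theorem for Daisee follows from two pathwise inequalities and a sum over pulls. The first inequality charges the regret to the arm being sampled, so the sample counts need no control. The second uses the nonnegativity of importance weights to limit the harm done by an underestimate, so no confidence event is needed. We have treated only a fixed partition, and leave open whether the argument extends to the hierarchical algorithm of \citep{lu}.

\appendix

\section{Two Examples}\label{app:examples}

Take two cells of unit length with uniform $g_a$, and let $f=1$ on the first and $f=z$ on the second. The weights are constant, so any $\tau_1,\tau_2\ge0$ are admissible. We use the boost of Theorem~\ref{thm:main}.

\paragraph{Positive masses are needed.}
Let $z=0$ and $\tau_1=\tau_2=1$. Each of $1,\sigma_{1t},\sigma_{2t}$ is at most $c\sqrt{\log t}$, so for $2\le t<T$,
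\[
R_{t+1}=-\log(1-q_{2,t+1})\ge q_{2,t+1}
=\frac{\sigma_{2t}}{1+\sigma_{1t}+\sigma_{2t}}\ge\frac1{3\sqrt{N_{2T}}}.
\]
With $\nu=\EE[N_{2T}]$, Jensen's inequality gives
\[
\nu-1=\sum_{t=2}^{T-1}\EE[q_{2,t+1}]\ge\frac{T-2}{3\sqrt\nu}.
\]
The cumulative pseudo-regret is thus at least $\nu-1\ge((T-2)/3)^{2/3}-1$, which is not $\OO(\sqrt T(\log T)^{3/4})$.

\paragraph{The order $(\log T)^2$ is attained.}
Let $z=1$, $\tau_1=0$ and $\tau_2=1$. Then $U_{1t}=1$ and $U_{2t}=1+\sigma_{2t}$, so
\[
R_{t+1}=\frac12\log\Big(1+\frac{\sigma_{2t}^2}{4(1+\sigma_{2t})}\Big).
\]
This increases with $\sigma_{2t}$, and $\sigma_{2t}\ge c\sqrt{(\log t)/t}$. Hence $R_{t+1}\ge(1-o(1))\,c^2(\log t)/(8t)$, with a deterministic $o(1)$. The cumulative regret is at least $(1-o(1))\,c^2(\log T)^2/16$.

\section{Regret of a Single Iteration}\label{app:single}

On the way to their theorem, \citet{lu} bound $\EE[R_t]$ by $\OO(t^{-1/2}(\log t)^{3/4})$. One tail bound added to our argument gives more.

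\begin{theorem}
In the setting of Theorem~\ref{thm:main}, $\EE[R_{t+1}]=\OO((\log t)^5/t)$.
\end{theorem}

\begin{proof}
Implied constants may depend on $K$, the $Z_a$ and the $\tau_a$. For $t>K$ put
\[
M=\max_{a\le K,\;n\le t}(2+|\xi_{an}|),\qquad m=2+\sqrt{8\log t}.
\]
By \eqref{eq:kl} and \eqref{eq:arm} with $T=t+1$, we have $R_{t+1}\le\OO(\log t)\,M^4\sum_aN_{at}^{-1}$.

The Chernoff bound $\Prob(|\xi_{an}|>y)\le2e^{-y^2/2}$ gives $\Prob(M>m)\le2Kt^{-3}$ and $\EE[M^8]=\OO(t)$. So $\EE[M^4\mathbf{1}\{M>m\}]=\OO(1/t)$ by Cauchy--Schwarz.

On $\{M\le m\}$, for all $a$ and $K\le s<t$, \eqref{eq:two} and the definition of $U_{as}$ give
\[
Z_a/m\le U_{as}\le Z_a+\tau_a\big(m+c\sqrt{\log t}\big).
\]
On this event, then, $q_{a,s+1}\ge p$ for a deterministic $p$ with $1/p=\OO(\log t)$. Since $N_{as}\le N_{at}$,
\[
\EE\Big[\frac{\mathbf{1}\{M\le m\}}{N_{at}}\Big]
\le\frac1{p(t-K)}\,\EE\Big[\sum_{s=K}^{t-1}\frac{q_{a,s+1}}{N_{as}}\Big]
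\le\frac{1+\log t}{p(t-K)},
\]
where the last inequality sums over pulls as in Step~3. Altogether,
\[
\EE[R_{t+1}]=\OO(\log t)\big(t^{-1}+m^4t^{-1}(\log t)^2\big)=\OO\big((\log t)^5/t\big).\qedhere
\]
\end{proof}

\section{Weights of Finite Variance}\label{app:variance}

Relaxing sub-Gaussianity is listed as future work in \citep{lu}. Here it follows from the known fact that sums of nonnegative variables have light lower tails \citep{maurer}, whose short proof we include.

\begin{theorem}
Suppose only that $Z_a>0$ and $v_a:=\EE[Y_a^2]<\infty$ for each $a$. With the boost of Theorem~\ref{thm:main} and arbitrary constants $\tau_a>0$, the cumulative pseudo-regret is $\OO((\log T)^2)$.
\end{theorem}

\begin{proof}
Write $\xi=\xi_{an}$ and $\xi^-=\max(-\xi,0)$. The second chain in \eqref{eq:two} holds with $\xi^-$ in place of $\eta$. So the factor $(2+|\xi|)^4$ in \eqref{eq:arm} may be replaced by
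\[
(1+|\xi|)^2(2+\xi^-)^2\le4(1+|\xi|)^2+(2+\xi^-)^4.
\]
By Steps 1 and 3, it suffices to bound $\EE[\xi^2]$ and $\EE[(\xi^-)^4]$ uniformly in $n$. The first is at most $v_a/\tau_a^2$. For the second, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\EE[e^{-\theta Y_a}]\le\exp(-\theta Z_a+\theta^2v_a/2)$ for $\theta\ge0$. Taking $\theta=1/(\tau_a\sqrt n)$ and using independence,
\[
\EE[(\xi^-)^4]\le24\,\EE[e^{-\xi}]\le24\exp\big(v_a/(2\tau_a^2)\big).\qedhere
\]
\end{proof}

\end{document}
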